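# The Limits of Black-Box Benders Decomposition for Nonmonotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how accurately nonmonotone two-stage variational inequalities can be solved by scenario decomposition. The problems have a fixed number $m$ of coupling variables, a fixed number $W\ge2$ of equally likely scenarios, Lipschitz scenario mappings on compact convex sets, and coupling terms of norm at most one. A method reaches the scenario data through an exact solver for variational inequalities on compact convex sets, which may return any solution. If $m=1$, polynomially many single-scenario subproblems give any prescribed accuracy. If $m\ge2$, the best first-stage residual that polynomially many single-scenario subproblems of polynomial size can guarantee is $\sqrt{\min\{m,W\}}/W$, up to a factor $2\sqrt3$. A Benders scheme whose master contains only the coupling variables attains this order. The obstruction persists when each subproblem may contain all scenarios but one. Already for $m=2$, reaching first-stage residual $1/(2W)$ and scenario residuals $1/(256W)$ then requires subproblems whose number or size is exponential in the scenario dimension, even for randomized methods.

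**Keywords** Variational inequalities · Benders decomposition · nonmonotone mappings · stochastic equilibrium · oracle complexity

**Mathematics Subject Classification** 90C33 · 90C15 · 49M27 · 68Q17

## 1 Introduction

Large equilibrium models often consist of many blocks, one per scenario, tied together by a few first-stage variables. For linear programs of this kind, Benders decomposition [3] fixes the first-stage variable, solves the scenarios separately, and updates that variable in a master problem built from the answers. No solver ever handles the data of two scenarios together. The method is nevertheless exact, because each scenario is summarized by a convex value function.

The corresponding variational inequality (VI) asks for $z\in Z\subset\mathbb R^m$ and $x_\omega\in X_\omega\subset\mathbb R^n$ such that

$$
\begin{aligned}
&0\in G(z)+\frac1W\sum_{\omega=1}^W H_\omega(x_\omega,z)+\mathcal N_Z(z),\\
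&0\in F_\omega(x_\omega,z)+\mathcal N_{X_\omega}(x_\omega),\qquad \omega=1,\dots,W.
\end{aligned}\tag{1}
$$

First-order conditions of two-stage Nash games with fixed strategy sets have this form. They are generally nonmonotone, and there is no value function.

Luna, Sagastizábal and Solodov [17] developed a Benders method for VIs that admits nonmonotone mappings and whose subproblems can be split by scenario. Its master problem [17, (51)] aggregates the constraints, but it retains the variables and the mapping of *every* scenario. This raises a basic question: can a nonmonotone VI be solved without ever passing all its scenarios to one solver?

We answer this question in the black-box model of Section 2. With one coupling variable the answer is yes, to any accuracy. With two or more, methods using polynomially many subproblems of polynomial size have a positive error floor. For single-scenario subproblems, this floor is of order $\sqrt{\min\{m,W\}}/W$.

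The obstruction is easiest to describe for two scenarios. Each scenario hides a matching between two large sets. The signed differences between the sizes of the sets are $k_1$ and $k_2$, with $k_1+k_2=1$. Two coupling variables suffice to join the matchings into a problem (1) whose approximate solutions all reveal an unmatched vertex. A subproblem containing only scenario $\omega$, however, sees only the imbalance $k_\omega$. Suppose that a large prime $p$ divides $k_\omega$. The solutions of the subproblem have total index one, and a count modulo $p$ shows that unmatched vertices cannot account for this index. The solver can therefore return a correct answer that reveals no unmatched vertex.

Section 2 gives the model and discusses earlier work. Section 3 presents the two algorithms. Section 4 constructs the difficult problems, and Section 5 analyzes subproblems that omit a scenario. The main theorems are in Section 6, followed by concluding remarks.

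As for notation, $\mathcal N_Y$ is the normal cone to a convex set $Y$, and $\mathrm{VI}(\Phi,Y)$ is the problem $0\in\Phi(y)+\mathcal N_Y(y)$. It has a solution if $\Phi$ is continuous and $Y$ is nonempty, compact and convex [6]. Norms are Euclidean, except in Section 4. A matching is a set of pairwise disjoint edges of a graph, and it *covers* their endpoints.

## 2 Variational inequality framework for scenario decomposition

Throughout, $W\ge2$, the sets $Z\subset[-2,2]^m$ and $X_\omega$ are nonempty, compact and convex, and $G$ is continuous. The mappings $F_\omega$ and $H_\omega$ are $L$-Lipschitz on $X_\omega\times Z$, where $L\ge1$. We fix the scale of the first stage by requiring

$$\|H_\omega(x_\omega,z)\|\le1.$$

No monotonicity is assumed. A feasible point is an *$(\varepsilon,\delta)$-solution* if the distance from zero to the right-hand side in (1) is at most $\varepsilon$ for the first inclusion and at most $\delta$ for each of the others.

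Put $D_\omega=(F_\omega,H_\omega)$. A *subproblem of size $d$* is a problem $\mathrm{VI}(\Phi,Y)$ with

$$
\Phi(y)=\varphi\big(y,D_{\omega_1}(\xi_1(y)),\dots,D_{\omega_d}(\xi_d(y))\big).\tag{2}
$$

Here $Y$ is any nonempty compact convex set of any finite dimension, and $\varphi$ and $\xi_i:Y\to X_{\omega_i}\times Z$ are any continuous mappings. The subproblem *involves* the scenarios $\omega_1,\dots,\omega_d$, which may repeat. A *solver* returns an exact solution $y$ of its choice, together with the values $D_{\omega_i}(\xi_i(y))$.

A *$g$-scenario method* knows $Z$, $X_\omega$, $G$ and $L$. It learns about the mappings $D_\omega$ only by submitting subproblems that involve at most $g$ scenarios each. It may choose them adaptively, toss coins, and perform unlimited other computation. It must work with every solver.

Formula (2) allows fixed coupling variables, Lagrangian and proximal terms, cuts, restrictions to convex hulls of past iterates, and approximations built from earlier answers. It also allows several copies of a scenario, and pointwise evaluation (take $Y$ to be a singleton). A master problem that uses only stored answers is free. If $g=W$, one subproblem solves (1), so we consider $1\le g<W$.

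Fix $m$, $W$, $g$ and $\varepsilon>0$. Call a method *polynomial* if it finds an $(\varepsilon,\delta)$-solution of every problem with probability at least $1/2$, with the number and sizes of its subproblems bounded by a polynomial in $n$, $L$ and $1/\delta$. Define

$$\varepsilon^*(m,W,g)=\inf\{\varepsilon>0:\text{ a polynomial $g$-scenario method exists}\}.$$

Our main result, Theorem 2, states that $\varepsilon^*(1,W,g)=0$, whereas for $m\ge2$,

$$
\frac{\sqrt s}{2W}\le\varepsilon^*(m,W,g)\le\frac{\sqrt{\min\{m,W\}}}{W},
\qquad s=\min\Big\{\Big\lfloor\frac m2\Big\rfloor,\Big\lfloor\frac W{g+1}\Big\rfloor\Big\}\ge1.\tag{3}
$$

The earlier decomposition methods known to us either assume more structure or keep all blocks in the master. The Benders method of [7] and progressive hedging [20] assume monotonicity. Progressive decoupling uses elicitable monotonicity [19] or semimonotonicity; see [12] for recent results. The method of [15] treats nonconvex recourse in optimization, where an objective function is available. The master problems of [16,17] retain the full mapping. To our knowledge, no lower bound like (3) was known.

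That bound does not follow from the difficulty of computing fixed points [11], since our solver computes them at unit cost. Nor is it a communication bound such as [21]. For fixed $m$, the pairs $(z,H_\omega(x_\omega,z))$ arising from solutions of a scenario can be described to a given accuracy with a number of bits independent of $n$. The difficulty lies in discovering those pairs by solving VIs.

Several ingredients have precedents. Algorithm 1 combines interpolation, as in simplicial methods [22], with Shapley–Folkman rounding [24,5]. Algorithm 2 uses the ideas behind Browder's theorem [4], in particular its proof in [23], and the mountain climbing lemma [9]. Encoding paths in vector fields goes back to [11]. Lemma 1 is a form of the known Nullstellensatz lower bound for the bijective pigeonhole principle [2]. For the connection between such bounds and search problems, see [1,10]; for problems with several known sources, see [8]; and for randomized separations, see [13]. Lemma 3 is an encoding argument in the style of [18]. Playing different primes against each other is classical in dimension theory, for example in [14].

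The main new step is Proposition 3. It joins exponentially large matchings, held by different scenarios, through two additively coupled variables and with a polynomial Lipschitz constant.

## 3 Benders methods with single-scenario subproblems

Both methods in this section are deterministic and use only subproblems of size one. Their parameter $\rho>0$ controls the accuracy.

### 3.1 Any number of coupling variables

Let $\{z^j\}$ be a maximal subset of $Z$ whose points are more than $\rho$ apart. A volume comparison bounds its cardinality by $(1+4\sqrt m/\rho)^m$. Let $\lambda_j(z)$ be proportional to $\max\{0,2\rho-\|z-z^j\|\}$, with $\sum_j\lambda_j(z)=1$. These weights are continuous on $Z$.

**Algorithm 1 (Benders decomposition with rounding)**

1. **Subproblems.** For each $\omega$ and $j$, obtain a solution $x_\omega^j$ of $\mathrm{VI}(F_\omega(\cdot,z^j),X_\omega)$. Put $h_\omega^j=H_\omega(x_\omega^j,z^j)$.
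2. **Master.** Find a solution $\bar z$ of $\mathrm{VI}(G+\bar H,Z)$, where $\bar H(z)=W^{-1}\sum_{\omega,j}\lambda_j(z)h_\omega^j$.
3. **Rounding.** Choose indices $j(\omega)$ with $\lambda_{j(\omega)}(\bar z)>0$ and
$$\Big\|\sum_\omega h_\omega^{j(\omega)}-W\bar H(\bar z)\Big\|\le\sqrt{\min\{m,W\}}.\tag{4}$$
Return $\bar z$ and $x_\omega=x_\omega^{j(\omega)}$.

**Proposition 1** *Algorithm 1 is well defined and uses at most $W(1+4\sqrt m/\rho)^m$ subproblems. It returns an $(\varepsilon,\delta)$-solution with*
$$\varepsilon=\sqrt{\min\{m,W\}}/W+2L\rho,\qquad\delta=2L\rho.$$

*Proof* All the VIs in the algorithm are solvable. Using only indices with $\lambda_j(\bar z)>0$, consider the polytope

$$t_{\omega j}\ge0,\qquad\sum_jt_{\omega j}=1\ \ (\omega=1,\dots,W),\qquad\sum_{\omega,j}t_{\omega j}h_\omega^j=W\bar H(\bar z).$$

It contains $t_{\omega j}=\lambda_j(\bar z)$, so it has a vertex. This vertex has at most $W+m$ positive entries. Hence at most $\min\{m,W\}$ scenarios have more than one positive entry.

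Choose the indices $j(\omega)$ independently, with the probabilities given by this vertex. Since $\|h_\omega^j\|\le1$, the expected square of the left side of (4) is at most $\min\{m,W\}$. Some choice therefore satisfies (4).

Finally, $\|z^{j(\omega)}-\bar z\|\le2\rho$. Replacing $z^{j(\omega)}$ by $\bar z$ changes each of $F_\omega$ and $H_\omega$ by at most $2L\rho$, which gives both residual bounds. □

### 3.2 One coupling variable

Let $Z=[z_-,z_+]$. If $z_+-z_-\le2\rho$, solve each scenario at $z_-$ and then solve the first stage with the values of $H_\omega$ frozen. This gives a $(2L\rho,2L\rho)$-solution. Assume from now on that $z_+-z_->2\rho$.

For each scenario, we store points $(z,H_\omega(x,z))$ of the rectangle $Z\times[-1,1]$, together with the solutions $x$ that produced them. Form a graph whose nodes are the stored points and the two sides $\Gamma_\pm=\{z_\pm\}\times[-1,1]$. Two nodes are adjacent if their distance is at most $2\rho$.

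**Algorithm 2 (Benders decomposition with one coupling variable)**

1. **Subproblems.** For each $\omega$, start with no stored points and repeat the following until the graph connects $\Gamma_-$ to $\Gamma_+$. Let $E_-$ be the union of the nodes in the component of $\Gamma_-$, and let $E_+$ be the union of the other nodes. With $u=\operatorname{dist}(\cdot,E_-)-\operatorname{dist}(\cdot,E_+)$, solve the VI on $X_\omega\times Z$ with mapping
$$(x,z)\mapsto\big(F_\omega(x,z),\,u(z,H_\omega(x,z))\big),\tag{5}$$
and store the resulting point.
2. **Master.** For each $\omega$, turn a connecting path into a polygonal curve $(\zeta_\omega,\hat h_\omega):[0,1]\to Z\times[-1,1]$ from $\Gamma_-$ to $\Gamma_+$, each point of which is within $2\rho$ of a stored point. Solve the VI on $Z\times[0,1]^W$ with mapping
$$(z,t)\mapsto\Big(G(z)+\frac1W\sum_\omega\hat h_\omega(t_\omega),\ \big(\zeta_\omega(t_\omega)-z\big)_{\omega=1}^W\Big).$$
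3. **Output.** Return $z$ and, for each $\omega$, the solution $x_\omega$ attached to a stored point nearest to $(\zeta_\omega(t_\omega),\hat h_\omega(t_\omega))$.

**Proposition 2** *Algorithm 2 uses at most $32W/\rho^2$ subproblems and returns a $(4L\rho,2L\rho)$-solution.*

*Proof* At a solution for (5), $x$ solves the scenario at $z$. The case $z=z_-$ would require $u\ge0$, but $u<0$ on $\Gamma_-$. The case $z=z_+$ is excluded in the same way. Thus $u=0$ at the new point.

Since $\operatorname{dist}(E_-,E_+)>2\rho$, the new point is more than $\rho$ away from all stored points. The discs of radius $\rho/2$ about the stored points are therefore disjoint. As $\rho<2$, each scenario has at most $4(4+\rho)(2+\rho)/(\pi\rho^2)<32/\rho^2$ stored points.

At a solution of the master, $\zeta_\omega(t_\omega)=z$. This is immediate if $0<t_\omega<1$. If $t_\omega=0$, the VI gives $z_--z\ge0$, so equality holds. The case $t_\omega=1$ is symmetric.

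Consequently, $x_\omega$ solves its scenario at a point within $2\rho$ of $z$, and $|H_\omega(x_\omega,z)-\hat h_\omega(t_\omega)|\le2\rho+2L\rho$. The residual bounds follow. □

## 4 A family of problems with two coupling variables

In this section, all norms and distances are taken in the maximum norm.

Fix $b\ge2$, $\ell\ge1$ and positive integers $N_0,\dots,N_b<2^{\ell+1}$, with $N_0=2^\ell+1$ and $N_b=2^\ell$. A *word of length $j$*, for $0\le j\le\ell$, is a vector $c\in\{-1,1\}^j\times\{0\}^{\ell-j}$, and we write $|c|=j$.

If $N=\sum_{j\in J}2^j$ is a binary expansion, let $\mathcal A(N)$ consist of all words with length in $J$. This set has $N$ elements, and $\mathcal A(N_0)=\mathcal A(N_b)\cup\{0\}$. For $\omega=1,\dots,b$, let $\mathcal K_\omega$ be the complete bipartite graph whose left and right sides are copies of $\mathcal A(N_{\omega-1})$ and $\mathcal A(N_\omega)$. Put

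$$X=[-2,2]^{2\ell},\qquad Z_0=[-2,1]\times[-1,1],\qquad\kappa=\frac1{256b}.$$

**Proposition 3** *To each vertex $v$ of $\mathcal K_\omega$ one can assign a closed set $C_v\subset X\times Z_0$, and to each matching $M_\omega$ of $\mathcal K_\omega$ a mapping*
$$(f_\omega,h_\omega):X\times Z_0\to\mathbb R^{2\ell}\times[-1,1]^2,$$
*with the following properties.*

1. *The mappings have Lipschitz constant $O(b^2\ell^2)$.*
2. *For each $\omega$, the interiors of its sets $C_v$, in the topology of $X\times Z_0$, cover $X\times Z_0$. On $C_v$, the mapping depends on $M_\omega$ only through the edge at $v$, or the absence of such an edge.*
3. *Suppose that, for every $\omega$, we have $(x_\omega,z)\in C_{v_\omega}$ for a vertex $v_\omega$ covered by $M_\omega$, and*
$$\operatorname{dist}\big(0,f_\omega(x_\omega,z)+\mathcal N_X(x_\omega)\big)\le\kappa.$$
*Then $V=(b-1,0)+\sum_\omega h_\omega(x_\omega,z)$ satisfies $\operatorname{dist}(0,V+\mathcal N_{Z_0}(z))\ge3/4$.*

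*Proof* The angular position of $z$ will act as a clock. Its radial position will define a number $r$, through which words pass from one scenario to the next, one entry at a time.

*Step 1: moves.* Write $x_\omega=(x_\omega^-,x_\omega^+)\in\mathbb R^\ell\times\mathbb R^\ell$, and call $(r,x_1,\dots,x_b)$ a *state*. Let $[c]_\omega^\pm$ be the state with $r=4|c|$, $x_\omega^\pm=c$ and all other entries zero.

A *move* is a finite family of affine paths $\gamma(\theta)$, $0\le\theta\le1$, in the state space. We call these paths *threads*. Each move has an *active* scenario $\alpha$, and only $r$ and $x_\alpha$ vary along its threads. We use three kinds of moves.

- The *entry move* has $\alpha=1$. Its threads are the constant paths $[c]_1^-$, for $c\in\mathcal A(N_b)$, and the *entering thread* $r=8\theta-8$, $x=0$, which ends at $[0]_1^-$.
- The *matching move* of $\omega$ has $\alpha=\omega$. It has a thread from $[c]_\omega^-$ to $[c']_\omega^+$ for each edge $cc'\in M_\omega$.
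- The *transfer* from $\omega$ to its cyclic successor $\omega'$ consists of $2\ell$ moves, which carry $[c]_\omega^+$ to $[c]_{\omega'}^-$ for every $c\in\mathcal A(N_\omega)$. There are two moves for each $i=1,\dots,\ell$. In the first, $\omega$ is active: entry $i$ of $x_\omega^+$ goes from $c_i$ to $0$, while $r$ goes from $4|c|$ to $4|c|+c_i$. In the second, $\omega'$ is active: $r$ returns to $4|c|$, while entry $i$ of $x_{\omega'}^-$ goes from $0$ to $c_i$.

Arrange the moves in a cycle: the entry move, the matching move of $1$, the transfer from $1$, the matching move of $2$, and so on, ending with the transfer from $b$. The final states of each move are the initial states of the next, with two exceptions. The entering thread starts at $r=-8$, and a matching move has no threads at uncovered vertices.

Call the projections of the threads onto $(r,x_\alpha)$ *local threads*, and count equal projections once. At every $\theta$, distinct local threads of a move are at least $1/2$ apart. This is clear for the entry move. In a matching move, their distance is at least $\max\{1-\theta,\theta\}$. In a transfer move, different word lengths separate the values of $r$ by at least $2$. For equal lengths, either a constant entry differs by $2$, or the values of $c_i$ differ and the distance is at least $2\max\{1-\theta,\theta\}$.

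*Step 2: functions attached to a move.* Let $\eta=1/16$. In any dimension, put
$$\psi(w)=w\min\{1,\max\{0,2-\|w\|/\eta\}\}.$$
Thus $\psi(w)=w$ for $\|w\|\le\eta$, and $\psi(w)=0$ for $\|w\|\ge2\eta$.

Let $\Gamma(\theta)$ be the set of positions of the local threads. For the active scenario, define

$$P_\alpha=\min\{\eta,\operatorname{dist}((r,x_\alpha),\Gamma(\theta))\},\qquad(R_\alpha,f_\alpha)=\sum_{w\in\Gamma(\theta)}\psi((r,x_\alpha)-w),$$

where the distance to the empty set is infinite. For every other scenario, define

$$P_\omega=\min\{\eta,\operatorname{dist}((r,x_\omega),\Lambda_\omega)\},\qquad R_\omega=0,\qquad f_\omega=\sum_{w\in\mathbb Z^{2\ell}}\psi(x_\omega-w).$$

Here $\Lambda_\omega=\mathbb R\times\{0\}$, unless $\omega$ is the inactive partner in a transfer move. In that case, $\Lambda_\omega$ is the union, over the transferred words $c$, of the segments $[4|c|-1,4|c|+1]\times\{\gamma_\omega\}$, where $\gamma_\omega$ is the constant value of $x_\omega$ on the thread of $c$. The functions of scenario $\omega$ depend only on $r$, $x_\omega$, $\theta$ and $M_\omega$.

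At each $\theta$, they have the following two properties.

**(A)** If $P_\omega<\eta$ for all $\omega$, the state is at distance less than $\eta$ from the position of some thread.

**(B)** If the state is at distance $\tau<\eta$ from the position $\gamma=(\gamma_0,\gamma_1,\dots,\gamma_b)$ of a thread, then for all $\omega$,
$$P_\omega\le\tau,\qquad f_\omega=x_\omega-\gamma_\omega,\qquad R_\omega=\lambda_\omega(r-\gamma_0),\tag{6}$$
where $\lambda_\omega\ge0$ and $\max_\omega\lambda_\omega\ge1/2$.

Property (B) follows from the separation of local threads, with $\lambda_\alpha=1$ and the other coefficients zero.

Property (A) needs an argument only for transfers. The two partners identify words $c,c'$ such that both $4|c|$ and $4|c'|$ are within $1+\eta$ of $r$. Hence $|c|=|c'|$. All words of this length are transferred, so the entries identified by the two partners combine into one transferred word. Its thread is the required one.

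*Step 3: placement in the plane.* Insert a *pause* between every two consecutive moves. During a pause, interpolate $(P_\omega,R_\omega,f_\omega)$ linearly from its formula at the end of one move to its formula at the start of the next.

Lay this cyclic schedule along the boundary of $[-1,1]^2$. The entry move occupies the left side, with $\theta=(1-z_2)/2$. The other moves and the pauses share the remaining three sides equally. We regard pauses as open arcs. The functions are now defined on three regions.

- On the *ring* $1/2\le\|z\|\le1$, use the point $z/\|z\|$ of the schedule and set $r=-4+(8\ell+16)(1-\|z\|)$.
- On the *inner square* $\|z\|\le1/2$, interpolate linearly along rays between the values on its boundary and $(P_\omega,R_\omega,f_\omega)=(\eta,0,0)$ at the origin.
- On the *strip* $-2\le z_1\le-1$, set $r=-4$ and $\theta=(1-z_2)/2$, and keep $P_\omega$ as at $(-1,z_2)$. Interpolate the other functions linearly in $z_1$, from their values at $(-1,z_2)$ to the following values at $z_1=-2$:
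$$R_1=4z_2,\qquad R_\omega=0\ \ (\omega\ne1),\qquad f_\omega=x_\omega.\tag{7}$$

On the boundary of the inner square, $r=4\ell+4$, which is far from every thread. An active scenario of a move with weight at least $1/2$ therefore has $P_\omega\ge\eta/2$. Hence, at every point of the inner square, some $P_\omega$ is at least $\eta/2$.

In the strip, the state can be near only the entering thread, for which $r-\gamma_0=4z_2$ and $\gamma_\omega=0$. Thus (7) agrees with (6), and both (A) and (B) hold throughout the strip.

Writing $\operatorname{clip}$ for the projection onto $[-1,1]$, define

$$h_\omega=\big(\min\{64P_\omega,2\}-1,\ \operatorname{clip}(2R_\omega/\kappa)\big).$$

Then
$$V_1=\sum_\omega\min\{64P_\omega,2\}-1,\qquad V_2=\sum_\omega\operatorname{clip}(2R_\omega/\kappa).\tag{8}$$

In each sum of Step 2, the terms have disjoint supports. The functions $P_\omega,R_\omega,f_\omega$ are therefore bounded by an absolute constant and are $O(1)$-Lipschitz in $(r,x_\omega)$. Threads have speed $O(\ell)$, the schedule has $O(b\ell)$ parts, and $r$ is $O(\ell)$-Lipschitz in $z$. These functions are thus $O(b\ell^2)$-Lipschitz in $(x_\omega,z)$. Since $1/\kappa=O(b)$, item 1 follows.

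*Step 4: the sets $C_v$.* Consider the open arc formed by the matching move of $\omega$ and its two pauses. Let $\Omega_\omega$ consist of the points with $1/2<\|z\|\le1$ for which $z/\|z\|$ lies on this arc. This set is open in $Z_0$. Outside it, the functions of scenario $\omega$ do not depend on $M_\omega$. Extend $\theta$ continuously to the closure of $\Omega_\omega$, with the value $0$ in the first pause and $1$ in the second.

For a left vertex $c$, let $C_c$ consist of all $(x_\omega,z)$ with $z\notin\Omega_\omega$, together with those for which $z\in\Omega_\omega$ and
$$\theta\le2/3,\qquad\|x_\omega^--(1-\theta)c'\|\ge2\eta\quad\text{for all left vertices }c'\ne c.$$
For a right vertex $c$, replace these conditions by
$$\theta\ge1/3,\qquad\|x_\omega^+-\theta c'\|\ge2\eta\quad\text{for all right vertices }c'\ne c.$$

These sets are closed. On $C_c$, threads of edges not incident to $c$ affect none of the functions.

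Points with $z$ outside the closure of $\Omega_\omega$ are interior to every $C_c$. If $z$ is in that closure and $\theta\le1/2$, at most one left vertex $c$ satisfies $\|x_\omega^--(1-\theta)c\|\le2\eta$. The point is interior to $C_c$ for this vertex, or for any left vertex if there is none. The case $\theta\ge1/2$ is symmetric. This proves item 2.

*Step 5: the residual.* Under the hypotheses of item 3, suppose that $\|V+\nu\|<3/4$ for some $\nu\in\mathcal N_{Z_0}(z)$. We first show that $z$ is outside the inner square and that (6) holds for some thread position $\gamma$, with $\tau<\eta$.

Suppose that $z_1>-2$. Then $\nu_1\ge0$, so $V_1<1$. By (8), $P_\omega<\eta/2$ for all $\omega$, which excludes the inner square. During a move or in the strip, (A) and (B) give the assertion.

During a pause, apply (A) to an adjacent move with weight at least $1/2$. The state is within $\eta$ of an endpoint $\gamma$ of one of its threads. Since $r\ge-4$, this is not the start of the entering thread. If the pause is adjacent to the matching move of $\omega$, then $\gamma=[c]_\omega^\pm$ for a vertex $c$ on the corresponding side. The definition of $C_{v_\omega}$ forces $v_\omega=c$, so $c$ is covered. In every case, therefore, $\gamma$ is an endpoint in both adjacent moves. Both satisfy (6), and so does their convex combination.

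Suppose instead that $z_1=-2$. Each nonzero entry of a normal vector to $X$ has the sign of the corresponding entry of $x_\omega$. Hence (7) gives $\|x_\omega\|\le\kappa$. Similarly, $\nu_2z_2\ge0$, so $|V_2|<1$ and $|4z_2|<\kappa$. The state is within $\kappa<\eta$ of the entering thread, and the assertion holds again.

Now each $x_\omega$ is interior to $X$, so (6) gives $\|x_\omega-\gamma_\omega\|\le\kappa$. On the top, bottom and right sides of $Z_0$, we have $r=-4$, whereas all thread positions have $\gamma_0=-8$ or $\gamma_0\ge0$. Thus $z$ is on none of these sides, and $\nu_1\le0$, $\nu_2=0$.

It follows that $|V_2|<1$. By (6), the terms of $V_2$ have a common sign, and some $\lambda_\omega$ is at least $1/2$. Hence $|r-\gamma_0|<\kappa$, and so $\tau\le\kappa$. Finally, (6) and (8) give
$$V_1+\nu_1\le64b\kappa-1=-3/4,$$
a contradiction. □

## 5 Subproblems that omit a scenario

### 5.1 Choice of the imbalances

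Fix $m\ge2$ and $1\le g<W$, let $s$ be as in (3), and let $d\ge1$ bound the size of the subproblems. Put $b=g+1$ and $J=\binom Wg$.

By Bertrand's postulate, we can assign distinct primes $p_I\in(d,2^Jd]$ to the $g$-element subsets $I$ of $\{1,\dots,W\}$. Set

$$\bar p=\prod_Ip_I\le(2^Jd)^J,\qquad q_\omega=\prod_{I\ni\omega}p_I,\qquad t=\bar p-1.$$

Select $s$ disjoint groups of $b$ scenarios. No set $I$ contains a whole group, so the numbers $q_\omega$ of a group have greatest common divisor one. We can therefore choose integers $k_\omega$ with

$$q_\omega\mid k_\omega,\qquad\sum_{\omega\text{ in the group}}k_\omega=1.\tag{9}$$

Reduce all but the last of them modulo $\bar p$, and adjust the last to preserve the sum. Then (9) still holds, and all the $k_\omega$ and their partial sums have absolute value at most $W\bar p$.

Take $\ell$ with $W\bar p\le2^{\ell-2}$, and let $n=2\ell$. Number the members of each group from $1$ to $b$, and apply Proposition 3 with $N_0=2^\ell+1$ and $N_\omega=N_{\omega-1}-k_\omega$. Each side of each graph then has at least $2^{\ell-1}$ vertices.

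Let $X_\omega=X$ and $Z=Z_0^s\times[-1,1]^{m-2s}$, with one factor $Z_0$ for each group. For a member of a group, put $F_\omega=f_\omega$, and let $H_\omega$ equal $h_\omega/\sqrt2$ in the coordinates of that group and zero elsewhere. Let $G$ equal $(b-1,0)/(\sqrt2W)$ in the coordinates of each group and zero elsewhere. We regard the sets $C_v$ as subsets of $X\times Z$.

A scenario outside the groups has $F_\omega=0$ and $H_\omega=0$. For uniformity, give it $k_\omega=0$, a complete bipartite graph $\mathcal K_\omega$ with $2^\ell$ vertices on each side, and sets $C_v=X\times Z$.

Every matching $M$ of the disjoint union $\mathcal K$ of the graphs $\mathcal K_\omega$ now defines an instance of (1), which we call *instance $M$*. It satisfies the assumptions of Section 2 with $L=CW^2n^3$, where $C$ is an absolute constant. Applying item 3 of Proposition 3 to each group, and using $3/(4\sqrt2)>1/2$, gives the following fact.

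**(C)** If each $(x_\omega,z)$ lies in $C_v$ for a vertex $v$ of $\mathcal K_\omega$ covered by $M$, then $(x,z)$ is not a $\big(\sqrt s/(2W),1/(256W)\big)$-solution of instance $M$.

### 5.2 Answers that reveal only covered vertices

**Lemma 1** *Let $p>d$ be prime. Let $\mathcal K'$ be a disjoint union of complete bipartite graphs in which every side has cardinality $-1$ modulo $p$. Let $e_\sigma$ be finitely many integer-valued functions on the matchings of $\mathcal K'$, with $\sum_\sigma e_\sigma=1$. Suppose that $e_\sigma(B)$ depends only on the edges of $B$ incident to a set $U_\sigma$ of at most $d$ vertices. Then $e_\sigma(B)\ne0$ for some $\sigma$ and some matching $B$ that covers $U_\sigma$.*

*Proof* Work over the field $\mathbb F_p$. For a matching $A$, let $\chi_A(B)$ be the indicator of $A\subset B$. These functions form a basis of the functions on matchings, because the inclusion matrix is triangular with unit diagonal.

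If $A$ has $j_\omega$ edges in component $\omega$, set

$$\mathcal E(\chi_A)=\prod_\omega\frac{(-1)^{j_\omega}}{j_\omega!}\quad\text{if }|A|\le d,\qquad\mathcal E(\chi_A)=0\quad\text{otherwise}.$$

This defines a linear functional with $\mathcal E(1)=1$.

Let $u_v=1-\sum_{e\ni v}\chi_{\{e\}}$, the indicator that $v$ is uncovered. We claim that

$$\mathcal E(\chi_Au_v)=0\qquad\text{whenever }|A|<d.\tag{10}$$

If $A$ covers $v$, the product vanishes identically. Otherwise, let $j$ be the number of edges of $A$ in the component of $v$. The number of edges at $v$ that can be added to $A$ is $-1-j$ modulo $p$. Adding any of them multiplies $\mathcal E(\chi_A)$ by $-1/(j+1)$. Their contributions thus sum to $\mathcal E(\chi_A)$, which proves (10).

Suppose that the conclusion of the lemma fails. Then each $e_\sigma$ is a linear combination of indicators of events "the edges incident to $U_\sigma$ are exactly those of $A$", where $A$ leaves a nonempty set $U\subset U_\sigma$ uncovered. Such an indicator equals $\chi_A\prod_{v\in U}u_v$, and $|A|+|U|\le d$. Expanding all but one of the factors $u_v$ expresses it as a combination of the functions in (10). Hence $\mathcal E(e_\sigma)=0$ for every $\sigma$, contradicting $\mathcal E(1)=1$. □

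For the next two lemmas, fix a subproblem (2) of size at most $d$ that involves at most $g$ scenarios.

A *certificate* is a matching $A$ with at most $d$ edges and the following property. For instance $A$, the subproblem has a solution $y$ such that each $\xi_i(y)$ lies in $C_v$ for some vertex $v$ of $\mathcal K_{\omega_i}$ covered by $A$. By item 2 of Proposition 3, the same point $y$, with the same values $D_{\omega_i}(\xi_i(y))$, is then a correct answer for every instance $M\supset A$.

We say that a matching has *deficit $S$* if, in every $\mathcal K_\omega$, it has exactly $S$ edges fewer than a maximum matching.

**Lemma 2** *For every matching $M$ of deficit $t$, there is a certificate $A$ such that $M\cup A$ is a matching.*

*Proof* Choose a $g$-element set $I$ containing the scenarios involved, and put $p=p_I$. Let $\mathcal K'$ be the graph induced by the uncovered vertices of the graphs $\mathcal K_\omega$, $\omega\in I$. Its components have sides of sizes $t$ and $t+|k_\omega|$. By (9), both sizes are $-1$ modulo $p$.

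Take a simplex $\Delta\supset Y$, and let $\pi$ be the projection onto $Y$. For a matching $B$ of $\mathcal K'$, let $\Phi_B$ be the mapping (2) for instance $M\cup B$. The fixed points of the continuous mapping

$$T_B:\Delta\to\Delta,\qquad T_B(y)=\pi\big(\pi(y)-\Phi_B(\pi(y))\big),$$

are exactly the solutions of the subproblem for that instance.

Triangulate $\Delta$. If the mesh is small enough, item 2 of Proposition 3 and Lebesgue's number lemma give, for each full-dimensional cell $\sigma$ and each $i$, a vertex $v(\sigma,i)$ of $\mathcal K_{\omega_i}$ with
$$\xi_i(\pi(\sigma))\subset C_{v(\sigma,i)}.$$
Let $U_\sigma$ consist of those vertices $v(\sigma,i)$ that $M$ does not cover.

Using barycentric coordinates, label each node $y$ of the triangulation by the least $j$ with $y_j>0$ and $T_B(y)_j\le y_j$. Let $e_\sigma(B)$ be zero if the nodes of $\sigma$ do not carry all labels, and let it be the orientation sign of the labeling otherwise. The oriented form of Sperner's lemma states that $\sum_\sigma e_\sigma(B)=1$. Moreover, $e_\sigma(B)$ depends only on the edges of $B$ incident to $U_\sigma$.

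Lemma 1 gives a matching $B$ and a completely labeled cell $\sigma$ such that $M\cup B$ covers every $v(\sigma,i)$. Let the mesh tend to zero. Along a subsequence, $B$ and the vertices $v_i=v(\sigma,i)$ are constant, and the cells converge to a point $y$.

Then $T_B(y)_j\le y_j$ for all $j$, so $T_B(y)=y$. Since the sets $C_{v_i}$ are closed, $\xi_i(y)\in C_{v_i}$. The edges of $M\cup B$ incident to the vertices $v_i$ form the required certificate. □

**Lemma 3** *Let $M$ have deficit $S>t$, and put $\beta=t(t+W\bar p)/(S-t)$. A uniformly random maximum matching containing $M$ fails to contain a certificate with probability at most $2Wd\beta$.*

*Proof* We may assume that $Wd\beta\le1/2$. For $j\in\{0,\dots,t\}^W$, let $\mathcal M_j$ be the set of matchings obtained from $M$ by adding $S-t+j_\omega$ edges in each $\mathcal K_\omega$. Write $|j|=\sum_\omega j_\omega$.

There are $\binom Si\binom{S+|k_\omega|}{i}i!$ ways to add $i$ edges in $\mathcal K_\omega$. Increasing $i$ by one multiplies this number by $(S-i)(S+|k_\omega|-i)/(i+1)$, which is at most $\beta$ when $S-t\le i<S$. Hence
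$$|\mathcal M_j|\le\beta^{|j|}|\mathcal M_0|.$$

Call $M'\in\mathcal M_0$ *bad* if it contains no certificate. By Lemma 2, $M'\cup A$ is a matching for some certificate $A$. Choose $A$ with $|A\setminus M'|$ minimal, and map $M'$ to $M^+=M'\cup A$. This image lies in $\mathcal M_j$ for some $j\ne0$.

For each image $M^+$, fix one certificate $A'\subset M^+$. For any preimage $M'$, we have $A'\setminus M'\subset M^+\setminus M'$, and minimality forces equality. Thus $M'$ is obtained from $M^+$ by deleting $|j|$ edges of $A'$. So $M^+$ has at most $d^{|j|}$ preimages, and the proportion of bad matchings in $\mathcal M_0$ is at most

$$\sum_{j\ne0}(d\beta)^{|j|}\le\sum_{i\ge1}(Wd\beta)^i\le2Wd\beta.$$

Finally, take a uniformly random maximum extension of $M$ and delete $t$ of its added edges at random in each component. By symmetry, the result is uniform on $\mathcal M_0$. It is bad whenever the extension contains no certificate. □

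## 6 The accuracy attainable by decomposition

**Theorem 1** *Let $m\ge2$ and $1\le g<W$, let $s$ be as in (3), and put $a=1/\big(16(\binom Wg+1)\big)$. The following holds for all sufficiently large even $n$, with $L=CW^2n^3$.*

*Consider any randomized $g$-scenario method that submits at most $2^{an}$ subproblems, each of size at most $2^{an}$. There are a solver and an instance of (1), with box constraints and constant $G$, for which the method returns a*
$$\Big(\frac{\sqrt s}{2W},\frac1{256W}\Big)\text{-solution}$$
*with probability at most $2^{-an}$.*

*Proof* Use the family of Section 5.1 with $n=2\ell$ and $d=\lfloor2^{an}\rfloor$. Put $Q=d+W$ and $S=2^{\lfloor\ell/2\rfloor}$. Constants in this proof may depend on $W$. Since $\bar p=O(2^{n/16})$, for large $n$ we have
$$W\bar p\le2^{\ell-2},\qquad S>2t,\qquad QS\le2^{\ell-1}.$$

We may assume that the method makes exactly $d$ calls and then outputs a feasible point $(x,z)$. Append $W$ further calls that evaluate $D_\omega(x_\omega,z)$ for $\omega=1,\dots,W$. There are now $Q$ calls.

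*The instance.* Fix a maximum matching $M_0$ of $\mathcal K$. In each component, choose uniformly at random $Q$ disjoint sets of $S$ edges of $M_0$. Let $E_i$ be the union, over the components, of the $i$th sets.

For $i=1,\dots,Q$, obtain $M_i$ by deleting $E_i$ from $M_{i-1}$ and extending the result uniformly at random to a maximum matching. The instance is $M_Q$. An edge of $M_i$ belongs to $M_Q$ unless it lies in $E_{i+1}\cup\dots\cup E_Q$.

*The solver.* Fix a rule which, given a subproblem and a matching that contains a certificate for it, selects such a certificate and its answer. At call $i$, the solver applies this rule to $M_i$. If it obtains a certificate contained in $M_Q$, it returns the associated answer. Otherwise, it returns an arbitrary correct answer. This is a valid solver for instance $M_Q$.

*The probability of success.* Fix the coins of the method. Consider an auxiliary run in which call $i$ is answered by applying the rule to $M_i$, without checking containment in $M_Q$. Stop this run if $M_i$ contains no certificate.

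The $i$th subproblem of the auxiliary run is determined by the first $i-1$ rounds of the construction. Given those rounds and $E_i$, the matching $M_{i-1}\setminus E_i$ has deficit $S$. By Lemma 3, the probability of stopping at call $i$ is at most $2Wd\beta$.

Given the first $i$ rounds, the later sets $E_{i+1},\dots,E_Q$ are uniformly distributed among the edges of $M_0$ not yet selected. Each component of $M_0$ has at least $2^{\ell-1}$ edges. A fixed edge therefore lies in a later set with probability at most $QS/2^{\ell-1}$. So the $i$th certificate fails to lie in $M_Q$ with probability at most $dQS/2^{\ell-1}$.

The probability that any of these events occurs is at most

$$Q\Big(2Wd\beta+\frac{dQS}{2^{\ell-1}}\Big)=O\big(d^{2J+2}2^{-n/4}\big)=O(2^{-n/8}),$$

which is below $2^{-an}$ for large $n$.

If none of them occurs, the actual run coincides with the auxiliary run. The certificates for the last $W$ calls show that each $(x_\omega,z)$ lies in $C_v$ for a vertex $v$ of $\mathcal K_\omega$ covered by $M_Q$. By (C), the output is not a solution of the stated accuracy.

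The success probability, averaged over the coins and the construction, is thus at most $2^{-an}$. Some outcome of the construction gives the required instance and solver. □

**Theorem 2** *Under the assumptions and in the model of Section 2, the following statements hold for $1\le g<W$.*

1. *If $m=1$, then $\varepsilon^*(m,W,g)=0$.*
2. *If $m\ge2$, then (3) holds. In particular, $\varepsilon^*(m,W,W-1)\ge1/(2W)$.*
3. *If $m\ge2$, and either $g=1$ or $W\ge(g+1)\lfloor m/2\rfloor$, then*
$$\frac1{2\sqrt3}\,\frac{\sqrt{\min\{m,W\}}}{W}\le\varepsilon^*(m,W,g)\le\frac{\sqrt{\min\{m,W\}}}{W}.$$

*All the upper bounds are obtained with deterministic methods whose subproblems have size one.*

*Proof* For item 1, apply Section 3.2 with $\rho=\min\{\varepsilon,\delta\}/(4L)$.

For the upper bound in (3), let $\varepsilon>\bar\varepsilon=\sqrt{\min\{m,W\}}/W$. Apply Proposition 1 with $\rho=\min\{\delta,\varepsilon-\bar\varepsilon\}/(2L)$. In both cases, the number of subproblems is polynomial in $L$ and $1/\delta$ and independent of $n$.

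For the lower bound, take $L=CW^2n^3$ and $\delta=1/(256W)$. The number and sizes of the subproblems of a polynomial method are then below $2^{an}$ for large $n$. Theorem 1 excludes such a method whenever $\varepsilon\le\sqrt s/(2W)$.

Under either hypothesis of item 3, we have $s\ge\min\{m,W\}/3$. Thus item 3 follows from (3). □

## 7 Concluding remarks

The difficult instances have the block structure considered in [17]. To see this, give each scenario a copy $z_\omega$ of $z$, assign it the mapping $W^{-1}D_\omega(x_\omega,z_\omega)$, and impose $z_\omega=z$ together with the box constraints. Theorem 1 thus explains the presence of all scenarios in the master problem of that method. In our model, no polynomial method can reach arbitrary accuracy without a VI that involves them all, even when there are only two scenarios and two coupling variables.

On the other hand, the error floor decreases like $1/W$. With many scenarios and few coupling variables, ordinary Benders subproblems suffice for a small residual, without monotonicity and whichever scenario solutions the solver returns.

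The upper bounds count subproblems rather than arithmetic operations, and the count for Algorithm 1 is exponential in $m$. The lower bound is a worst-case statement for fixed $W$ and growing $n$. It does not apply to methods that exploit explicit formulas for the data, or to solvers that can be asked for a solution with prescribed additional properties. The exact value of $\varepsilon^*(m,W,g)$ for $m\ge2$ remains open.
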